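# The critical power of pseudo posteriors for normal mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the power $\rho$ to which the likelihood can be raised before a Dirichlet location mixture of normal densities on $\mathbb R^d$, with normal base measure and inverse Wishart covariance, breaks down. The true density is assumed bounded, with stretched exponential tails. For $\rho<d/(d-2)$, and for every $\rho$ if $d\le2$, the pseudo posterior contracts at the rate given by the prior mass condition, up to logarithms. For $d\ge3$ and $\rho>d/(d-2)$ it collapses onto the observations. At the critical power the outcome depends on whether the true density is strictly inside or strictly outside an explicit Kullback–Leibler ball. With Pitman–Yor weights and $d\ge3$, every power larger than one leads to collapse.

*AMS subject classifications:* Primary 62G20; secondary 62G07.

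*Keywords and phrases:* posterior contraction, cold posterior, Dirichlet mixture, phase transition.

## 1. Introduction

Given a prior $\Pi$ on probability densities on $\mathbb R^d$ and an i.i.d. sample $X=(X_1,\dots,X_n)$ from a density $q$, the *pseudo posterior* with power $\rho>0$ is

$$d\Pi_\rho(p\mid X)\propto\prod_{i=1}^np(X_i)^\rho\,d\Pi(p).\tag{1}$$

Kruijer and van der Vaart [9] studied this family as a path from Bayes' rule ($\rho=1$), which is usually stable in nonparametric problems, to maximum likelihood ($\rho=\infty$), which often is not. We ask where on this path stability is lost, for the normal mixtures

$$p_{F,\Sigma}(x)=\int\phi_\Sigma(x-z)\,dF(z).\tag{2}$$

Here $\phi_\Sigma$ is the $N(0,\Sigma)$ density. Under the *standard prior*, $F$ is a Dirichlet process with normal base measure and $\Sigma$ is an independent inverse Wishart matrix. The two ends of the path are then far apart. The posterior adapts to the smoothness of $q$ ([8], [13]), whereas the likelihood is unbounded.

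We assume throughout that, for positive constants $c_1,c_2,\zeta$,

$$q(x)\le c_1\exp(-c_2|x|^\zeta),\qquad x\in\mathbb R^d.\tag{3}$$

Write $KL(q\|p)=\int q\log(q/p)$ and $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$. Our positive results also use the prior mass condition

$$\Pi\big(p:KL(q\|p)\le\varepsilon_n^2\big)\ge e^{-n\varepsilon_n^2},\qquad\varepsilon_n\to0.\tag{4}$$

Such a sequence exists whenever $q$ is in the Kullback–Leibler support of $\Pi$. We say that $\Pi_\rho$ *contracts at rate* $\delta_n$ if $\Pi_\rho(h(p,q)\ge M_n\delta_n\mid X)\to0$ in probability for every $M_n\to\infty$. We say that it *collapses* if $\int\|p-q\|_1\,d\Pi_\rho(p\mid X)\to2$ in probability, so that its draws become singular to $q$.

For $\rho<1$, condition (4) alone gives the rate $\varepsilon_n$; see [19] and Theorem 3.1 of [9], and also [15], [1]. For $\rho=1$ one adds a bound on the covering numbers of a sieve whose complement has small prior mass [6]. Powers $\rho>1$ are used in data cloning [10] and as "cold posteriors" [18], but are much less understood. Theorem 4.1 of [9] treats them under a bracketing integral condition on the whole model, which also makes maximum likelihood work, and which fails for (2). The authors of [9] suspected that covering numbers are not enough. Degenerate behaviour of Dirichlet mixtures is also found in [2], in the different regime of $\rho=1$, fixed $n$ and $d\to\infty$.

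For the standard prior we prove the following, with $\rho_c=d/(d-2)$ if $d\ge3$ and $\rho_c=\infty$ if $d\le2$.

- If $\rho<\rho_c$ and (4) holds, then $\Pi_\rho$ contracts at rate $\varepsilon_n+(\log n)^c/\sqrt n$. In particular it attains the adaptive rates of [13] (Corollary 5.1).
- If $\rho>\rho_c$, then $\Pi_\rho$ collapses, for every $q$ satisfying (3). Moreover, $n\Sigma$ converges to a matrix that does not depend on $q$ (Theorem 6.1).
- If $\rho=\rho_c$, there is collapse for $q$ strictly inside an explicit Kullback–Leibler ball around a normal density. Strictly outside this ball there is contraction, given (4) (Theorem 6.1). The boundary of the ball is left undecided.

For integer $\rho$, (1) is the ordinary posterior for data in which each record appears $\rho$ times. So in dimension five or more, entering each record twice destroys the standard procedure. Furthermore, $\rho_c\downarrow1$ as $d\to\infty$, while the standard prior satisfies the sieve and prior mass conditions in every dimension [13]. These conditions therefore do not imply consistency for any $\rho>1$, which confirms the suspicion of [9] in its sieve form.

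The value of $\rho_c$ has a heuristic explanation. A mixture with a spike of width $n^{-1/2}$ at each observation has likelihood $n^{d/2-1}$ per observation, and the inverse Wishart prior charges only $e^{-Cn}$ for this width. At $\rho=1$ such mixtures contribute a factor $n^{-1}$ per observation, the Dirichlet price of a new cluster. A higher power multiplies this by $n^{(\rho-1)(d/2-1)}$, and the two factors balance at $\rho_c$.

The main difficulty is to show that nothing goes wrong earlier. For $\rho>1$ a set cannot be discarded merely because its prior mass is small. The usual entropy bound for $k$ components is of order $k\log n$, the same order as the prior penalty, and a power larger than one can overturn that comparison. We show that brackets at a single scale suffice (Section 2), and that in the relevant range the local bracketing entropy is only of order $k\log\log n$ (Section 3). Section 4 gives the critical power for a general class of priors, and Section 5 applies it. Section 6 treats the critical case, and Section 7 treats powers that grow with $n$ when $d=2$.

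## 2. Brackets

Let $L(p)=\prod_i(p/q)(X_i)$ and $Z(\mathcal B)=\int_{\mathcal B}L^\rho\,d\Pi$, and let $Z$ be the integral over the whole model. Thus $\Pi_\rho(\mathcal B\mid X)=Z(\mathcal B)/Z$. We write $P,Q$ for the measures with densities $p,q$.

For $S\subset\mathbb R^d$ put $h_S^2(p,q)=\int_S(\sqrt p-\sqrt q)^2$. A *$\delta$-bracket on $S$* is the set of densities $p$ with $l\le p\le u$ on $S$, for given functions $0\le l\le u$ with $h_S(l,u)\le\delta$.

**Lemma 2.1.** *Let $\rho\ge1$ and $r\ge0$. If $\mathcal B$ is contained in a $\delta$-bracket on $S$ and $h(p,q)\ge r$ for all $p\in\mathcal B$, then*

$$\mathrm E\,1\{X\in S^n\}\,Z(\mathcal B)^{1/(2\rho)}\le\Pi(\mathcal B)^{1/(2\rho)}\exp\big(-nr^2/4+n\rho\delta^2\big).$$

*Proof.* If $Y$ is a random variable with values in $[a,b]\subset[0,\infty)$ and $s\ge2$, then

$$\|Y\|_s^2\le\mathrm EY^2+(s-1)(b-a)^2.\tag{5}$$

Indeed, the function $\psi(t)=\|\mathrm EY+t(Y-\mathrm EY)\|_s^2$ has $\psi'(0)=0$, and Hölder's inequality gives $\psi''\le2(s-1)\|Y-\mathrm EY\|_s^2$ on $[0,1)$.

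For a probability measure $\pi$ on $\mathcal B$ set $\bar p=(\int p^\rho\,d\pi)^{1/\rho}$. Applying (5) to $Y=\sqrt{p(x)}$ with $s=2\rho$ and integrating over $S$ gives

$$\int_S\bar p\le\int P(S)\,d\pi(p)+(2\rho-1)\delta^2.$$

Since $l\le\bar p\le u$ on $S$, we also have $h_S^2(\bar p,q)\ge h_S^2(p,q)/2-\delta^2$ for every $p\in\mathcal B$. Hence

$$2\int_S\sqrt{\bar pq}=\int_S\bar p+Q(S)-h_S^2(\bar p,q)\le\int\Big[P(S)+Q(S)-\tfrac12h_S^2(p,q)\Big]d\pi(p)+2\rho\delta^2.$$

Here $P(S)+Q(S)\le2-h^2_{S^c}(p,q)$, so that $\int_S\sqrt{\bar pq}\le1-r^2/4+\rho\delta^2$.

Let $Z_i=\int_{\mathcal B}\prod_{j\le i}(1_Sp/q)^\rho(X_j)\,d\Pi(p)$. Given $X_1,\dots,X_{i-1}$, the expectation of $Z_i^{1/(2\rho)}$ is $Z_{i-1}^{1/(2\rho)}\int_S\sqrt{\bar pq}$, where $\pi$ is the pseudo posterior on $\mathcal B$ after $i-1$ observations. Iterating gives the lemma. □

Inequality (5) is the familiar smoothness of $L_s$ (see [11]), and the successive conditioning is that of [14]. At the end of Section 3 of [9] a bracket is replaced by its upper function, which costs a term of first order in its size. In Lemma 2.1 the cost is of second order.

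## 3. Normal mixtures

From now on $n$ is sufficiently large, and "w.h.p." means with probability tending to one. The letter $C$ denotes constants that may depend on $q$ and the prior, and on $\rho$ only in statements where $\rho$ is fixed. Set

$$\ell=\log n,\qquad\tau=e^{-\ell^2},\qquad S=\{x:|x|\le\ell^{2/\zeta}\}.$$

By (3) and the law of large numbers, w.h.p. $X\in S^n$ and $\prod_iq(X_i)\ge e^{-Cn}$.

Write $\Lambda=\Sigma^{-1}$, with eigenvalues $\lambda_1\le\dots\le\lambda_d$, and put

$$|x|_\Lambda^2=x^T\Lambda x,\qquad D=D(\Sigma)=\prod_j\sqrt{\lambda_j},\qquad N=N(\Sigma)=\prod_j\big(1\vee\sqrt{\lambda_j}\big).$$

Note that $p_{F,\Sigma}\le D$. For a fixed $\kappa>0$ let

$$\mathcal L=\big\{\Sigma:\ n^{-2d/\kappa-3}\le\lambda_1,\ \ \lambda_d\le(n\ell^3)^{2/\kappa}\big\}.\tag{6}$$

Choose a net $\mathcal L'\subset\mathcal L$ of at most $e^{C\ell^2}$ points and a measurable map $\Sigma\mapsto\Sigma'$ from $\mathcal L$ to $\mathcal L'$ with $\|\Lambda-\Lambda'\|\le\tau^2$. Differentiation with respect to $\Lambda$ shows that $\|\phi_\Sigma-\phi_{\Sigma'}\|_\infty\le n^C\tau^2$ and $D(\Sigma')\le2D(\Sigma)$.

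For discrete $F$ let $K_\delta(F)$ be the least number of atoms that together carry mass at least $1-\delta$. Let $\mathcal M(k,\Sigma)$ be the set of probability densities within uniform distance $\tau$ of some $p_{F,\Sigma}$, where $F$ is a subprobability measure with at most $k$ atoms. Then

$$p_{F,\Sigma}\in\mathcal M\big(K_{\tau^2}(F),\Sigma'\big),\qquad\Sigma\in\mathcal L.\tag{7}$$

Given $\Sigma\in\mathcal L$, partition $\mathbb R^d$ into *cells*: boxes parallel to the eigenvectors of $\Lambda$, with sides $\ell^{-2}\lambda_j^{-1/2}$. Two cells are *neighbours* if their $|\cdot|_\Lambda$-distance is at most $2\ell$. Each cell has at most $\ell^C$ neighbours. If the cells of $x$ and $z$ are not neighbours, then $\phi_\Sigma(x-z)\le D\tau^2\le\tau$. Let $\mathcal C$ be the set of cells that meet $S$, and $\mathcal C'$ the set of their neighbours. Considering each axis separately, we find

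$$|\mathcal C|\le|\mathcal C'|\le\ell^CN,\qquad Q(R\cap S)\le\ell^C/N\quad\text{for every cell }R.\tag{8}$$

**Lemma 3.1.** *Let $\Sigma\in\mathcal L$, $k\ge1$ and $r\ge n^{-1/2}$. Every set $\mathcal B\subset\mathcal M(k,\Sigma)$ of Hellinger diameter at most $r$ can be covered by at most $\big(\ell(1+N/k)\big)^{Ck}$ brackets on $S$ of size $r/\ell$.*

*Proof.* We first approximate by piecewise polynomials. Let $T$ be the Taylor polynomial of $e^{-t}$ at $0$ of degree $m=\lceil\ell^3\rceil$. Its error on $[0,8\ell^2]$ is at most $(8\ell^2)^{m+1}/(m+1)!\le\tau^2$.

For each $p\in\mathcal B$ choose $F=\sum_{j\le k}w_j\delta_{z_j}$ as in the definition of $\mathcal M(k,\Sigma)$. For $x$ in a cell $R\in\mathcal C$ set

$$\hat p(x)=\phi_\Sigma(0)\sum_jw_j\,T\big(|x-z_j|_\Lambda^2/2\big),$$

where the sum is over the atoms in neighbours of $R$. Then $|p-\hat p|\le2\tau$ on $R$.

Let $\|\cdot\|_R$ be the $L_2$-norm for the uniform distribution on $R$. Expand $\hat p$ on $R$ in the $J=(2m+1)^d$ orthonormal tensor Legendre polynomials of degree at most $2m$ in each variable. The normalized Legendre polynomial of degree $j$ is bounded by $\sqrt{2j+1}$. So by the Cauchy–Schwarz inequality, $\sup_R|f|\le J\|f\|_R$ for every $f$ in the span.

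Next we divide $\mathcal B$ into groups. Label each atom by its cell if this is in $\mathcal C'$, and by one extra symbol otherwise. The number of possible multisets of labels is

$$\binom{|\mathcal C'|+k}{k}\le\big(\ell^C(1+N/k)\big)^k.$$

Given the multiset, number the atoms in the order of their labels. Every Legendre coefficient $c(p)$, on every cell of $\mathcal C$, is then a fixed polynomial of degree at most $2m+1$ in the $v=(d+1)k$ variables $(w_j,z_j)$.

Fix $p_0\in\mathcal B$ and let $\gamma=1/(256J^2\ell^2)$. Consider the thresholds $t=\pm\tau(1+\gamma)^j$, for $j=0,1,\dots$ until $|t|$ exceeds $1/\tau$. Record the sign of $c(p)-c(p_0)-t$ for every coefficient and every threshold. These are the signs of $s\le\ell^CN$ polynomials.

By Warren's theorem ([17]; in this form in [7]), $s\ge v$ polynomials of degree at most $m'$ in $v$ variables have at most $(8em's/v)^v$ sign vectors in $\{-,0,+\}^s$. If $s<v$ we add dummy polynomials. Grouping the elements of $\mathcal B$ by their labels and signs therefore gives at most $(\ell(1+N/k))^{Ck}$ groups.

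It remains to enclose each group in a bracket. Fix a member $p_1$ of the group. For any other member $p$, the numbers $c(p)-c(p_0)$ and $c(p_1)-c(p_0)$ lie between the same consecutive thresholds, whence

$$|c(p)-c(p_1)|\le\gamma|c(p_1)-c(p_0)|+2\tau.\tag{9}$$

Fix $R\in\mathcal C$ and put $a=\|p_1-p_0\|_R$. By (9), Parseval's identity and the bound on the supremum,

$$\sup_R|p-p_1|\le\omega:=J\gamma a+10J^2\tau,\qquad\sup_R|p_1-p_0|\le Ja+8J\tau.$$

On $R$ take $u=p_1+\omega$ and $l=(p_1-\omega)_+$, so that $(\sqrt u-\sqrt l)^2\le4\omega^2/(p_1+\omega)$. If $\gamma a\le10J\tau$, this is at most $80J^2\tau$. Otherwise $J\gamma a\le\omega\le2J\gamma a$, and

$$(\sqrt u-\sqrt l)^2\le16J\gamma\,\frac{a^2}{p_1+a}.$$

To bound the last expression, let $x,x'\in R$. Distinguishing whether $|x'-z|_\Lambda\le2\ell$ or not, we see that $\phi_\Sigma(x'-z)\le2\phi_\Sigma(x-z)+\tau$. Hence $\sup_Rp_1\le2p_1(x)+4\tau$. Since $a>10J\tau$, it follows that $\sup_R(p_0+p_1)\le4J(p_1(x)+a)$. Thus

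$$a^2\le2\sup_R(p_0+p_1)\,\|\sqrt{p_1}-\sqrt{p_0}\|_R^2\le8J\big(p_1(x)+a\big)\|\sqrt{p_1}-\sqrt{p_0}\|_R^2.$$

Combining the two cases and summing over the cells, we obtain

$$h_S^2(l,u)\le128J^2\gamma\,h^2(p_0,p_1)+80J^2\tau\,\mathrm{vol}(S)\le r^2/\ell^2.\qquad\square$$

Local entropy bounds for mixtures with a fixed kernel are given in [5], [4], and recently in [3], [16]. What we need from Lemma 3.1 is its dependence on the bandwidth, which enters only through $N/k$. The next lemma shows that $N/k$ cannot be large unless there is nearly one atom per observation.

**Lemma 3.2.** *For every $\eta\in(0,1/4]$ there is $b>0$ such that w.h.p. the following holds. For all $\Sigma\in\mathcal L'$, all $k\le(1-2\eta)n$ with $N>k\ell^b$, and all $p\in\mathcal M(k,\Sigma)$, we have $L(p)\le e^{-\eta n\ell^2/2}$.*

*Proof.* Put $t=N/k$. Given $p$, take the cells of $\mathcal C'$ that contain one of its atoms, and let $U$ be the union of their neighbours. Then $p\le2\tau$ on $S\setminus U$.

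By (8) there are at most $(\ell^Ct)^k$ possible sets $U$, and each has $Q(U\cap S)\le\ell^C/t$. The probability that some $U\cap S$ contains at least $(1-\eta)n$ observations is at most

$$(\ell^Ct)^k\,2^n(\ell^C/t)^{(1-\eta)n}\le\big(2\ell^{2C}t^{-\eta}\big)^n\le e^{-n},$$

if $b$ is large. The sum of these probabilities over $k$ and $\Sigma$ tends to zero. So w.h.p. every $p$ in question has $\prod_ip(X_i)\le(2\tau)^{\eta n}n^{Cn}$. □

**Lemma 3.3.** *W.h.p., $L(p_{F,\Sigma})\le C^n(1+D/n)^n$ for all $F$ and all $\Sigma\in\mathcal L$.*

*Proof.* For $\Sigma'\in\mathcal L'$, partition $\mathbb R^d$ into cubes $A_j$ of side one for $|\cdot|_{\Lambda'}$. Let $n_j$ be the number of observations in $A_j$, and $q_j=Q(A_j)\le C/D'$, where $D'=D(\Sigma')$. By the multinomial formula,

$$\mathrm E\prod_j\frac{n_j!}{(1+nq_j)^{n_j}}=\frac{n!}{n^n}\sum_{\sum n_j=n}\prod_j\Big(\frac{nq_j}{1+nq_j}\Big)^{n_j}\le\prod_j(1+nq_j)\le e^n.$$

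By Markov's inequality, w.h.p. the product on the left is at most $e^{2n}$ for all $\Sigma'\in\mathcal L'$. On this event $\prod_jn_j^{n_j}\le e^{3n}(1+Cn/D')^n$.

Divide each $p_{F,\Sigma}(X_i)$ by the count of its cube and apply the arithmetic–geometric mean inequality. This gives

$$\prod_ip_{F,\Sigma}(X_i)\le\prod_jn_j^{n_j}\Big(\tau+\frac1n\sum_j\sup_{A_j}p_{F,\Sigma'}\Big)^n\le\prod_jn_j^{n_j}\,(CD'/n)^n.$$

Combine the two bounds and use $D'\le2D$. □

## 4. General result

Let $F=\sum_jw_j\delta_{z_j}$, where $(w_j)$ is a random probability vector and the $z_j$ are i.i.d. with the $N(\mu,\Omega)$ density $g$. The weights, the locations and $\Sigma$ are independent. Define

$$V_n(\rho)=\mathrm E\sum_{j_1,\dots,j_n\text{ distinct}}w_{j_1}^\rho\cdots w_{j_n}^\rho.$$

We describe the prior by two indices, $\kappa>0$ and $\theta\ge0$.

**(B)** For some $c_0>0$ we have $\mathrm E\exp(c_0\lambda_d^{\kappa/2})<\infty$. For all large $x$ we have $\Pi(xI\le\Lambda\le2xI)\ge\exp(-Cx^{\kappa/2})$.

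**(W)** For every $\rho>1$ we have $\log V_n(\rho)\ge-(\rho-1+\theta)n\ell-O(n)$. For every $\delta>0$ the probability $\Pi(K_\delta>k)$ decreases at least exponentially in $k$. If $\theta>0$, then moreover

$$\Pi(K_\delta>k)\le\big(Ck^{-\theta}\log(1/\delta)\big)^k,\qquad k\ge1,\ \delta\le1/2.$$

Roughly, a bandwidth $\sigma$ costs $\exp(-\sigma^{-\kappa})$ and $k$ components cost $k^{-\theta k}$. Condition (B) makes $Z$ finite for every $\rho$. We use its $\kappa$ in (6).

**Lemma 4.1.** *Assume (3) and (B), and let $1\le\rho=\rho_n\le\ell$. Then w.h.p.*

$$Z(\Sigma\notin\mathcal L)\le e^{-n\ell/2}.\tag{10}$$

*Assume also (W) with $\theta>0$, and fix $\eta\in(0,1/4]$. There are nonrandom sets $\mathcal G_n$ and a constant $c$, not depending on $\rho$, such that for any sequences $r_n\ge n^{-1/2}$ and $D_n\ge n$, w.h.p.:*

*(i) $\log Z(\mathcal G_n)\le\ell^{c\rho}$ and $\log Z(\mathcal G_n\cap\{h(p,q)\ge r_n\})\le\ell^{c\rho}-\rho nr_n^2/4$;*

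*(ii) $\log Z(\mathcal G_n^c\cap\{\Sigma\in\mathcal L,\ D\le D_n\})\le(\rho-1)n\log(cD_n/n)-(1-3\eta)\theta n\ell$.*

*Proof.* W.h.p. $L\le(CD)^n$ on the whole model. If $y=\lambda_d^{\kappa/2}$ exceeds $n\ell^3$, then $L^\rho\le(Cy^{d/\kappa})^{n\ell}\le e^{c_0y/2}$. By (B) this set contributes at most $Ce^{-c_0n\ell^3/2}$. On the rest of the complement of $\mathcal L$ we have $D\le1/n$. This proves (10).

Write $K=K_{\tau^2}(F)$, take $b$ from Lemma 3.2, and set

$$\mathcal G_n=\{(F,\Sigma):\Sigma\in\mathcal L,\ N(\Sigma')\le K\ell^b\}.$$

Partition $\mathcal G_n\cap\{h\ge r_n\}$ according to the value $k$ of $K$, the net point $\Sigma'$, and the shell $r\le h(p,q)<2r$, where $r=2^jr_n$ and $j\ge0$. By (7) and Lemma 3.1, each part splits into at most $\ell^{C_1k}$ pieces, each contained in a bracket of size $\delta=4r/\ell$. Here $\rho\delta^2\le r^2/8$. By Lemma 2.1 and the subadditivity of $x\mapsto x^{1/(2\rho)}$,

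$$\mathrm E\,1\{X\in S^n\}Z(\mathcal G_n\cap\{h\ge r_n\})^{1/(2\rho)}\le e^{C\ell^2}e^{-nr_n^2/8}\sum_{k\ge1}\ell^{C_1k}\,\Pi(K\ge k)^{1/(2\rho)}.$$

Let $C_2$ be a large constant. For $k\ge\ell^{C_2\rho}$, condition (W) gives $\Pi(K\ge k)\le k^{-\theta k/4}$, so that the $k$th term is at most $\ell^{(C_1-C_2\theta/8)k}\le\ell^{-k}$. The series is therefore at most $\exp(\ell^{C\rho})$. Markov's inequality, at $n$ times the bound on the mean, gives the second assertion of (i).

For the first assertion take $r_n=n^{-1/2}$ and add the ball $\{h<r_n\}$. This ball is treated in the same way, with $r=0$ in Lemma 2.1.

Now consider the set in (ii). By Lemma 3.2 its part with $K\le(1-2\eta)n$ contributes at most $e^{-\eta n\ell^2/2}$. On the other part we bound $L^{\rho-1}$ by Lemma 3.3. By Fubini's theorem and Markov's inequality, the remaining integral satisfies, w.h.p.,

$$\int_{K>(1-2\eta)n}L\,d\Pi\le n\,\Pi\big(K>(1-2\eta)n\big)\le\exp\big(-(1-2\eta)\theta n\ell+Cn\log\ell\big).$$

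This proves (ii). □

**Theorem 4.1.** *Assume (3), (B) and (W), with $\theta>0$ or $d>\kappa$. Let $\rho$ be fixed, and set*

$$\rho_c=1+\frac{\theta\kappa}{d-\kappa}\quad\text{if }d>\kappa,\qquad\rho_c=\infty\quad\text{if }d\le\kappa.$$

*(i) If $\rho<\rho_c$ and (4) holds, then $\Pi_\rho$ contracts at rate $\varepsilon_n+(\log n)^c/\sqrt n$, for some constant $c$.*

*(ii) If $\rho>\rho_c$, then $\Pi_\rho$ collapses.*

*Proof.* (i) For $\rho<1$ this is the result of [19] and [9] quoted in the introduction. So let $1\le\rho<\rho_c$, which implies $\theta>0$.

Because $\mathrm E(\log L)_+\le\mathrm EL\le1$, we have $\mathrm E(\log L(p))_-\le1+nKL(q\|p)$. Restrict $Z$ to the set in (4) and apply Jensen's and Markov's inequalities. This gives, uniformly in $\rho\ge1$,

$$\log Z\ge-\rho\,O_P(n\varepsilon_n^2+1).\tag{11}$$

Choose $\eta$ with $(\rho-1)(d/\kappa-1)_+<(1-3\eta)\theta$, and take $D_n=n\vee(n\ell^3)^{d/\kappa}$. By (10) and Lemma 4.1(ii), w.h.p. $Z(\mathcal G_n^c)\le e^{-c'n\ell}$ for some $c'>0$. This is negligible compared with (11). By Lemma 4.1(i), so is $Z(\mathcal G_n\cap\{h\ge r_n\})$ for $r_n=M_n(\varepsilon_n+\ell^{c\rho}/\sqrt n)$.

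(ii) We have $\phi_\Sigma^\rho=I_\rho(\Sigma)\,\phi_{\Sigma/\rho}$, where $I_\rho(\Sigma)=\rho^{-d/2}\phi_\Sigma(0)^{\rho-1}$. Use $(\sum_ja_j)^\rho\ge\sum_ja_j^\rho$ in each factor of the likelihood, expand the product, and keep only the terms with distinct indices. Integrating over $F$ gives

$$\int\prod_ip_{F,\Sigma}(X_i)^\rho\,d\Pi(F)\ge V_n(\rho)\,I_\rho(\Sigma)^n\prod_i(g*\phi_{\Sigma/\rho})(X_i).$$

Since $g$ is normal, $(g*\phi_\Sigma)/g\to1$ uniformly on $S$ and in $\Sigma\le n^{-a}I$, for any fixed $a>0$. For such $\Sigma$ and $X\in S^n$ it follows that, uniformly in $\rho\ge1$,

$$\int L^\rho\,d\Pi(F)\ge e^{-o(n)}W(\Sigma),\qquad W(\Sigma):=V_n(\rho)\,I_\rho(\Sigma)^n\prod_i\frac{g}{q^\rho}(X_i).\tag{12}$$

Integrate (12) over $n^{2/\kappa}I\le\Lambda\le2n^{2/\kappa}I$, a set of prior mass at least $e^{-Cn}$. As $q$ is bounded and $\prod_ig(X_i)\ge e^{-Cn}$ w.h.p., we obtain w.h.p.

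$$\log Z\ge\Delta n\ell-Cn,\qquad\Delta:=(\rho-1)(d/\kappa-1)-\theta>0.$$

By (10) we may restrict attention to $\Sigma\in\mathcal L$. Let $\gamma=\Delta/(2\rho)$. By Lemma 3.3 the set $\{D\le n^{1+\gamma}\}$ contributes at most $e^{\Delta n\ell/2+Cn}$, which is negligible. For fixed $\delta>0$ the set $\{K_\delta>n\ell^2\}$ is negligible as well, by (W) and the bound $L^\rho\le e^{Cn\ell}$.

Finally, let $A$ be the union of the ellipsoids $\{|x-z_j|_\Lambda\le s\}$ around the $K_\delta$ heaviest atoms. Then

$$\tfrac12\|p_{F,\Sigma}-q\|_1\ge P_{F,\Sigma}(A)-Q(A)\ge1-\delta-\frac d{s^2}-\frac{Cs^dK_\delta}{D}.\tag{13}$$

With $s=\ell$ the right side is at least $1-\delta-o(1)$ on the remaining set. Since $\delta$ is arbitrary, $\Pi_\rho$ collapses. □

## 5. Examples

The Pitman–Yor weights with mass $\alpha>0$ and discount $a\in[0,1)$ are $w_j=Y_j\prod_{i<j}(1-Y_i)$, for independent $Y_j\sim\mathrm{Beta}(1-a,\alpha+ja)$. The Dirichlet process is the case $a=0$. By a *finite mixture* we mean a random number $H\ge1$ of weights with a symmetric Dirichlet distribution of fixed parameter.

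**Lemma 5.1.** *Condition (W) holds with $\theta=1$ for the Dirichlet process and for finite mixtures with $H-1$ Poisson. It holds with $\theta=0$ for Pitman–Yor weights with $a>0$ and for finite mixtures with $H$ geometric.*

*Proof.* The Pitman–Yor weights are in size-biased order [12]. Therefore

$$V_n(\rho)=\mathrm E\prod_{i=1}^nw_i^{\rho-1}\Big(1-\sum_{j<i}w_j\Big)=\prod_{i=1}^n\mathrm E\,Y_i^{\rho-1}(1-Y_i)^{\rho(n-i)}.$$

The beta integrals telescope to

$$V_n(\rho)=\Big(\frac{\Gamma(\rho-a)}{\Gamma(1-a)}\Big)^n\frac{\Gamma(\alpha)}{\Gamma(\alpha+n\rho)}\prod_{i=0}^{n-1}(\alpha+ia).\tag{14}$$

Stirling's formula gives the required lower bounds.

The event $K_\delta>k$ implies that $R_k:=\prod_{j\le k}(1-Y_j)>\delta$. If $a=0$, then $-\log R_k$ is a sum of $k$ independent exponential variables with rate $\alpha$, so this event has probability at most $(\alpha\log(1/\delta))^k/k!$. If $a>0$, then for integer $m$,

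$$\mathrm ER_k^m=\prod_{j=1}^k\prod_{i=0}^{m-1}\frac{\alpha+ja+i}{\alpha+ja+i+1-a}\le\exp\Big(-m\sum_{j=1}^k\frac{1-a}{\alpha+ja+m}\Big).$$

For $m=\lceil\gamma k\rceil$ the last sum tends to $(a^{-1}-1)\log(1+a/\gamma)$, which exceeds $1+\log(1/\delta)$ if $\gamma$ is small. Then $\Pi(R_k>\delta)\le e^{-\gamma k}$ for large $k$.

For a finite mixture with Dirichlet parameter $a'$ we have $K_\delta\le H$ and

$$V_n(\rho)\ge\Pi(H=n)\,n!\,\frac{\Gamma(na')}{\Gamma(na'+n\rho)}\Big(\frac{\Gamma(a'+\rho)}{\Gamma(a')}\Big)^n.$$

The assertions again follow from Stirling's formula. □

Under the inverse Wishart prior with parameters $\nu>d-1$ and $\Psi$, the matrix $\Lambda$ has density proportional to $|\Lambda|^{(\nu-d-1)/2}\exp(-\mathrm{tr}(\Psi\Lambda)/2)$. This satisfies (B) with $\kappa=2$.

For rates we use the prior mass bound of [13]. Let $\underline\beta$ be the largest integer strictly smaller than $\beta>0$. Call $q$ *$\beta$-smooth* if it satisfies (3) and has partial derivatives $q^{(k)}$ up to order $\underline\beta$, and if there are a function $G\ge0$ and constants $c,\epsilon>0$ such that:

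- $|q^{(k)}(x+y)-q^{(k)}(x)|\le G(x)e^{c|y|^2}|y|^{\beta-\underline\beta}$ for $|k|=\underline\beta$;
- $Q(|q^{(k)}|/q)^{(2\beta+\epsilon)/|k|}<\infty$ for $1\le|k|\le\underline\beta$, and $Q(G/q)^{(2\beta+\epsilon)/\beta}<\infty$.

For such $q$ and Dirichlet process weights, Theorem 4 of [13] gives (4) with $\varepsilon_n=n^{-\beta/(2\beta+(d\vee\kappa))}\ell^t$ for some $t$. It requires that $\lambda_d$ has a stretched exponential tail, that $\Pi(\lambda_1<x)$ is polynomially small as $x\downarrow0$, and that, for positive constants $b_1,\dots,b_4$,

$$\Pi\big(s_j<\lambda_j<s_j(1+u)\text{ for all }j\big)\ge b_1s_1^{b_2}u^{b_3}\exp(-b_4s_d^{\kappa/2})$$

whenever $0<s_1\le\dots\le s_d$ and $0<u<1$. Lemma 1 of [13] verifies this for the inverse Wishart prior, with $\kappa=2$. Together with Theorem 4.1 and Lemma 5.1 this yields the following.

**Corollary 5.1.** *Let $q$ satisfy (3), let the base measure be normal and let $\Sigma$ be inverse Wishart.*

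*(i) For the Dirichlet process and for Poisson finite mixtures, Theorem 4.1 holds with $\rho_c=d/(d-2)$ if $d\ge3$ and $\rho_c=\infty$ if $d\le2$.*

*(ii) For the Dirichlet process, $\beta$-smooth $q$ and every $\rho<\rho_c$, the pseudo posterior contracts at rate $n^{-\beta/(2\beta+(d\vee2))}$, up to a power of $\log n$.*

*(iii) For Pitman–Yor weights with $a>0$ and for geometric finite mixtures, $\Pi_\rho$ collapses for every $\rho>1$ if $d\ge3$.*

In case (iii) Bayes' rule lies exactly at the critical power. On the other hand, for the Dirichlet process a small change of prior removes the transition.

**Corollary 5.2.** *Let $F$ be a Dirichlet process with normal base measure, and let $\Sigma=\mathrm{diag}(\sigma_1^2,\dots,\sigma_d^2)$ for i.i.d. gamma variables $\sigma_j^{-d}$. For every $d$, every fixed $\rho>0$ and every $\beta$-smooth $q$, the pseudo posterior contracts at rate $n^{-\beta/(2\beta+d)}$, up to a power of $\log n$.*

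*Proof.* The diagonal entries of $\Lambda$ are independent, with density proportional to $x^{a_1-1}\exp(-a_2x^{d/2})$ for some $a_1,a_2>0$. Each falls in $(s,s(1+u))$ with probability at least a multiple of $us^{a_1}\exp(-a_2(2s)^{d/2})$. So (B) and the conditions of [13] hold with $\kappa=d$, and $\rho_c=\infty$. □

## 6. The critical case

In this section $d\ge3$ and $\rho>1$ is fixed. The prior is the standard one, with base measure $\alpha N(\mu,\Omega)$ and inverse Wishart parameters $\nu,\Psi$. At $\rho=\rho_c$ the terms of order $n\ell$ cancel, and we need the terms of order $n$. The following lemma shows that (12) is sharp to this precision.

Let $\mathcal R=\{\Sigma:n^{9/10}I\le\Lambda\le n\ell^3I\}$. Let $B_i$ be the ball of radius $n^{-2/5}$ around $X_i$, and $U=\bigcup_iB_i$.

**Lemma 6.1.** *W.h.p., uniformly in $\Sigma\in\mathcal R$ and integers $0\le m\le n$,*

$$\int F(U^c)^mL^\rho\,d\Pi(F)\le e^{o(n)}\Big(\frac{\alpha+m}{n}\Big)^mW(\Sigma).$$

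*Proof.* We use twice the elementary inequality

$$(x+y)^s\le(1+\gamma)^s\big(x^s+(y/\gamma)^s\big),\qquad x,y\ge0,\ \ s,\gamma>0.\tag{15}$$

Let $\mathcal I$ be the set of $i$ for which $B_i$ meets no other ball. Since $q$ is bounded, $\mathrm E(n-|\mathcal I|)\le Cn^{2-2d/5}\le Cn^{4/5}$. So w.h.p. $n-|\mathcal I|\le n^{9/10}$. The factors $p_{F,\Sigma}(X_i)^\rho\le n^C$ with $i\notin\mathcal I$ then contribute at most $e^{o(n)}$.

Put $f_i(z)=\phi_\Sigma(X_i-z)1_{B_i}(z)$ and $\epsilon=\exp(-n^{1/10}/3)$. On $\mathcal R$ we have $p_{F,\Sigma}(X_i)\le Ff_i+\epsilon$, where $Ff=\int f\,dF$. By (15) with $\gamma=1/n$,

$$\prod_ip_{F,\Sigma}(X_i)^\rho\le e^{o(n)}\sum_{\mathcal J\subset\mathcal I}(n\epsilon)^{\rho|\mathcal I\setminus\mathcal J|}\prod_{i\in\mathcal J}(Ff_i)^\rho.$$

Write $F=\xi/\xi(\mathbb R^d)$ for a gamma process $\xi$ with shape measure $\alpha g(z)\,dz$. Its total mass is a $\mathrm{Gamma}(\alpha)$ variable independent of $F$, and its restrictions to disjoint sets are independent. With the data fixed and expectations taken over $\xi$,

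$$\mathrm E\,F(U^c)^m\prod_{i\in\mathcal J}(Ff_i)^\rho=\frac{\Gamma(\alpha)}{\Gamma(\alpha+m+\rho|\mathcal J|)}\,\mathrm E\,\xi(U^c)^m\prod_{i\in\mathcal J}\mathrm E(\xi f_i)^\rho.$$

Here $\mathrm E\,\xi(U^c)^m\le(\alpha+m)^m$, and

$$\Gamma(\alpha+m+\rho|\mathcal J|)\ge(Cn)^{-\rho(n-|\mathcal J|)}\,n^m\,\Gamma(\alpha+\rho n).$$

Summing over $\mathcal J$ gives

$$\mathrm E\,F(U^c)^m\prod_ip_{F,\Sigma}(X_i)^\rho\le e^{o(n)}\Big(\frac{\alpha+m}n\Big)^m\frac{\Gamma(\alpha)}{\Gamma(\alpha+\rho n)}\prod_{i\in\mathcal I}\Big[\mathrm E(\xi f_i)^\rho+(Cn^2\epsilon)^\rho\Big].\tag{16}$$

The jumps of $\xi$ form a Poisson process with intensity $\alpha t^{-1}e^{-t}\,dt\,g(z)\,dz$. By Mecke's formula, followed by (15) with $\gamma=1/\ell$,

$$\begin{aligned}\mathrm E(\xi f_i)^\rho&=\alpha\iint f_i(z)\,\mathrm E\big(tf_i(z)+\xi f_i\big)^{\rho-1}e^{-t}\,dt\,g(z)\,dz\\&\le(1+o(1))\,\alpha\Big[\Gamma(\rho)\int f_i^\rho g+\big(\ell\phi_\Sigma(0)\big)^{\rho-1}\,\mathrm E\,\xi(B_i)^{\rho-1}\int f_ig\Big].\end{aligned}$$

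The variable $\xi(B_i)$ is gamma with shape $a_i=O(1/n)$, so that $\mathrm E\,\xi(B_i)^{\rho-1}=\Gamma(a_i+\rho-1)/\Gamma(a_i)=O(1/n)$. As in the proof of (12), $\int f_i^\rho g\le(1+o(1))I_\rho(\Sigma)g(X_i)$ and $\int f_ig\le(1+o(1))g(X_i)$. Hence

$$\mathrm E(\xi f_i)^\rho\le(1+o(1))\,y_i,\qquad y_i:=\alpha\Gamma(\rho)I_\rho(\Sigma)g(X_i).$$

For $X_i\in S$ we have $y_i\ge\exp(-\ell^C)$. So the terms $(Cn^2\epsilon)^\rho$ in (16) are $o(y_i)$, and the missing factors $y_i$ with $i\notin\mathcal I$ can be inserted at a cost of $e^{o(n)}$. The lemma follows from (14) with $a=0$. □

Let $g_\rho$ be the $N(\mu,\rho\Omega)$ density, let $\rho_c=d/(d-2)$, and define

$$r_c=\frac1{\rho_c}\log\big(\alpha\Gamma(\rho_c)\big)+\log(\rho_c-1)+\frac1d\log\frac{|\Omega|}{|\Psi|}.$$

**Theorem 6.1.** *Let $d\ge3$, let $q$ satisfy (3), and let $\Pi$ be the standard prior.*

*(i) If $\rho=\rho_c$, $KL(q\|g_{\rho_c})>r_c$ and (4) holds, then $\Pi_\rho$ contracts at rate $\varepsilon_n+(\log n)^c/\sqrt n$, for some constant $c$.*

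*(ii) If $\rho>\rho_c$, or if $\rho=\rho_c$ and $KL(q\|g_{\rho_c})<r_c$, then $\Pi_\rho$ collapses. Moreover, for every $\delta>0$, in probability,*

$$\Pi_\rho\Big(\Big\|n\Sigma-\frac{\Psi}{\rho-1}\Big\|>\delta\,\Big|\,X\Big)\to0,\qquad\Big\|\int p\,d\Pi_\rho(p\mid X)-q\Big\|_1\to2.$$

*Proof.* We first integrate $W$ over the prior. Stirling's formula, applied to (14) and to the Wishart norming constant, gives

$$\begin{aligned}\frac1n\log V_n(\rho)&=\log\big(\alpha\Gamma(\rho)\big)-\rho\log\frac{n\rho}e+o(1),\\\frac1n\log\int I_\rho(\Sigma)^n\,d\Pi&=-\frac d2\log\rho+\frac{d(\rho-1)}2\log\frac{n(\rho-1)}{2\pi e}-\frac{\rho-1}2\log|\Psi|+o(1).\end{aligned}$$

By the law of large numbers, $n^{-1}\sum_i\log(g/q^\rho)(X_i)$ tends to

$$\frac{d\rho}2\log\rho+\frac{\rho-1}2\log\big((2\pi)^d|\Omega|\big)-\rho KL(q\|g_\rho).$$

Adding the three terms, we find

$$\log\int W\,d\Pi=\Delta n\ell+\Theta n+o_P(n),\qquad\Delta=\tfrac12(d-2)(\rho-\rho_c),\tag{17}$$

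for a finite constant $\Theta$. If $\rho=\rho_c$, then $d(\rho-1)/2=\rho$, and this constant reduces to

$$\Theta=\rho_c\big(r_c-KL(q\|g_{\rho_c})\big).$$

Under the probability measure proportional to $W\,d\Pi$, the matrix $\Lambda$ is Wishart with $\nu+n(\rho-1)$ degrees of freedom and scale matrix $\Psi^{-1}$. Its quadratic forms are multiples of chi-square variables. So for fixed $\delta>0$ the set

$$\mathcal A=\{\|\Lambda/n-(\rho-1)\Psi^{-1}\|\le\delta\}$$

has a complement of exponentially small probability. For small $\delta$ we have $\mathcal A\subset\mathcal R$. By (12) and Lemma 6.1 with $m=0$, it follows that $\log Z(\mathcal R)$ also has the expansion (17), and that $Z(\mathcal R\setminus\mathcal A)/Z(\mathcal R)\to0$ in probability.

On $\mathcal L\setminus\mathcal R$ we have $D\le D_n:=n^{9/20}(n\ell^3)^{(d-1)/2}$. Lemma 4.1(ii) gives, w.h.p.,

$$\log Z\big(\mathcal G_n^c\cap\{\Sigma\in\mathcal L\setminus\mathcal R\}\big)\le\Big(\Delta-\frac{\rho-1}{20}+3\eta+o(1)\Big)n\ell.$$

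Choose $\eta$ so that $3\eta<(\rho-1)/20$. Then this set is negligible relative to $\mathcal R$. Since $\Delta\ge0$, so is $\{\Sigma\notin\mathcal L\}$, by (10). Only $\mathcal R$ and $\mathcal G_n$ remain.

In case (i) we have $\Delta=0$ and $\Theta<0$. Thus w.h.p. $Z(\mathcal G_n^c)\le e^{\Theta n/2}$, whereas $\log Z\ge-o_P(n)$ by (11). The proof ends as for Theorem 4.1(i).

In case (ii), w.h.p. $Z(\mathcal R)\ge e^{c'n}$ for some $c'>0$, whereas $\log Z(\mathcal G_n)\le\ell^{c\rho}$. So the pseudo posterior concentrates on $\mathcal R$, and hence on $\mathcal A$. This proves the assertion on $n\Sigma$.

Next apply Lemma 6.1 with $m=\lfloor\delta n/3\rfloor$, together with $1\{F(U^c)>\delta\}\le(F(U^c)/\delta)^m$. This shows that

$$Z\big(\Sigma\in\mathcal R,\ F(U^c)>\delta\big)\le e^{-m+o(n)}\int W\,d\Pi,$$

which is negligible as well. Let $U'$ be the union of the balls of radius $2n^{-2/5}$ around the observations. If $\Sigma\in\mathcal R$ and $F(U^c)\le\delta$, then $P_{F,\Sigma}(U')\ge1-\delta-o(1)$. On the other hand $Q(U')\le Cn^{1-2d/5}\to0$. Since $U'$ does not depend on $(F,\Sigma)$ and $\delta$ is arbitrary, both the draws and their mean become singular to $q$. □

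For a given $q$, either inequality between $KL(q\|g_{\rho_c})$ and $r_c$ can be obtained by varying $\alpha$. For instance, let $d=4$ and enter every record twice. The ordinary posterior then collapses if $KL(q\|g_2)<\frac14\log(\alpha^2|\Omega|/|\Psi|)$. It is consistent if the reverse strict inequality holds and $q$ is in the Kullback–Leibler support of the prior.

## 7. Growing powers

In the plane every fixed power is subcritical for the standard prior. The transition reappears at powers of order $\log n/\log\log n$.

**Theorem 7.1.** *Let $d=2$, let $q$ satisfy (3), and let $\Pi$ be the standard prior. There are constants $t_0,c>0$ such that the following holds.*

*(i) If $1\le\rho_n\le t_0\log n/\log\log n$ and (4) holds, then $\Pi_{\rho_n}$ contracts at rate $\varepsilon_n+(\log n)^{c\rho_n}/\sqrt n$, which tends to zero.*

*(ii) If $\rho_n=t\log n/\log\log n$ for a fixed $t>1$, then $\Pi_{\rho_n}$ collapses.*

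*Proof.* (i) Apply Lemma 4.1 with $\eta=1/6$ and $D_n=n\ell^3$. The bound in its part (ii) is at most $(3t_0-1/2+o(1))n\ell$. Choose $t_0<1/6$ with $ct_0<1/2$. By (11) we have $\log Z\ge-o_P(n\ell)$, so the proof of Theorem 4.1(i) applies.

(ii) Write $\rho=\rho_n$. By (14), $\log V_n(\rho)=-n\rho\ell+O(n\rho)$. Integrate (12) over $n\rho I\le\Lambda\le2n\rho I$, a set of prior mass at least $e^{-Cn\rho}$. This gives, w.h.p.,

$$\log Z\ge n\big[(\rho-1)\log(n\rho)-\rho\ell-C\rho\big]=(t-1+o(1))\,n\ell.$$

By (10) we may restrict attention to $\Sigma\in\mathcal L$. By Lemma 3.3, on $\{D\le n\log\ell\}$ we have $L^\rho\le(C\log\ell)^{n\rho}=e^{o(n\ell)}$, so this set is negligible. The same lemma gives $L^\rho\le e^{4tn\ell}$ on all of $\mathcal L$. For fixed $\delta$ we have $\Pi(K_\delta>5tn)\le e^{-(5t-o(1))n\ell}$, so $\{K_\delta>5tn\}$ is negligible too. On the remaining set $K_\delta/D\le5t/\log\ell$, and we conclude by (13) with $s=(\log\ell)^{1/4}$. □

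We have not determined the exact constant in this threshold, nor the corresponding threshold for $d=1$.
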